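# Faithful Relational Reasoning without Cross-coordinate Comparisons: Expressivity of Sum-pooled Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings are most efficient when entities are compared one coordinate at a time. Convex models of this kind were recently shown to fail on certain sets of closed path rules, and the problem of finding a minimal extension that repairs them was left open. That analysis treats a region as a Cartesian product, whereas scoring functions usually add up the contributions of the coordinates. We show that summation alone does not remove the limitations, in any dimension, even if cross-coordinate comparisons are allowed within blocks of bounded size. However, once entity coordinates are restricted to $\{-1,0,1\}$, a single sum of convex coordinate-wise costs captures every rule base that any finite-precision embedding can capture. It does so at unbounded inference depth and without spurious inferences on any knowledge graph. For acyclic rule bases, real-valued entity vectors of unit length also suffice.

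## 1. Introduction

Many of the facts that are missing from a knowledge graph (KG) follow from the known facts by rules. Embedding methods are an attractive way of predicting them: once every entity has a vector, testing a fact takes a single evaluation of a scoring function. Thresholding this function turns each relation into a region, and the arrangement of the regions determines which rules the model applies (Gutiérrez-Basulto & Schockaert, 2018). Ideally, these are the rules of a given rule base and no others.

The cheapest models are *coordinate-wise*, comparing the $i^{\text{th}}$ coordinate of one entity only with the $i^{\text{th}}$ coordinate of the other. Charpenay & Schockaert (2026) identified two limitations of convex models of this kind. First, some acyclic sets of closed path rules cannot be captured without also capturing unwanted rules, unless encoding and decoding use different regions. Second, even with different regions, the model can be forced to infer facts that do not follow from the KG. They suggested that cross-coordinate comparisons, as used in ReshufflE (Pavlovic et al., 2025), may be essential unless convexity or the sharing of regions is given up. They also asked for minimal extensions that overcome the limitations.

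Their analysis requires every coordinate to pass its own test. The scoring functions that are used in practice, including those in their experiments, instead take a norm across the coordinates. This leads to regions of the form

$$\Big\{\mathbf x\oplus\mathbf y \;\Big|\; \sum_i \varphi_{r,i}(x_i,y_i)\le 0\Big\}\tag{1}$$

where $\oplus$ denotes concatenation. Each term still involves a single coordinate, but the terms can now compensate for each other. Moreover, entity vectors are often normalized (Bordes et al., 2013) or quantized (Kishimoto et al., 2019). In this paper, we study how these two features affect expressivity. We find the following:

- With unrestricted real vectors, both limitations persist for regions of the form (1) with convex costs. They even persist for any fixed number of sums, combined with arbitrary convex comparisons inside blocks of any fixed size.

- With ternary vectors, both limitations disappear. One sum of convex coordinate-wise costs then captures precisely the rule bases that can be captured at finite precision by any model. This is our main result.

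- This extension is minimal, in that it fails without the sum, without the restriction on entity vectors, or with two values instead of three.

- For acyclic rule bases, quantization can be replaced by normalization to unit length.

## 2. Background

**Preliminaries** Let $\mathcal R$ be a finite set of relations. A KG $\mathcal G$ is a finite set of facts $r(e,f)$, viewed as a labelled directed graph. The *label* of a path is the word formed by its relations. Paths may revisit entities. For a non-empty word $\omega=r_1\cdots r_k$, the *closed path rule* $\omega\subseteq t$ stands for

$$r_1(X_0,X_1)\wedge\dots\wedge r_k(X_{k-1},X_k)\to t(X_0,X_k).$$

A *rule base* $\mathcal P$ is a finite set of such rules. It is *acyclic* if the relations can be ordered so that the head of each rule comes after all relations in its body. We write $L_t$ for the set of words $\omega$ such that $\mathcal P$ entails $\omega\subseteq t$. Two standard facts will be used.

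- $L_t$ is the smallest set that contains $t$ and is closed under replacing a letter $s$ by the body of a rule with head $s$.
- $\mathcal P\cup\mathcal G\models t(a,c)$ iff $\mathcal G$ has a path from $a$ to $c$ with label in $L_t$.

**Region-based Embeddings** We follow Charpenay & Schockaert (2026), except that the *entity space* $\mathcal X\subseteq\mathbb R^n$ is made explicit. An entity embedding $v$ maps entities to $\mathcal X$. A relation embedding $\eta$ over $\mathcal X$ assigns to each relation $r$ a set $\eta(r)$ of vectors $\mathbf x\oplus\mathbf y$ with $\mathbf x,\mathbf y\in\mathcal X$. The pair $(v,\eta)$ captures $r(e,f)$ if $v(e)\oplus v(f)\in\eta(r)$, and it captures $\mathcal G$ if it captures all its facts.

For $\omega=r_1\cdots r_k$, let $\eta(\omega)$ consist of the vectors $\mathbf x_0\oplus\mathbf x_k$ arising from sequences with $\mathbf x_{j-1}\oplus\mathbf x_j\in\eta(r_j)$ for all $j$. A pair $(\eta,\eta')$ of relation embeddings captures $\omega\subseteq t$ if $\eta(\omega)\subseteq\eta'(t)$. It *faithfully captures* $\mathcal P$ if the closed path rules it captures are precisely those entailed by $\mathcal P$. The pair is *accordant* if $\eta=\eta'$, in which case we just write $\eta$.

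## 3. Reasoning with Pooled Embeddings

**Pooling** Our negative result covers more than (1), so we start with a general definition.

**Definition 3.1.** *Partition the coordinates into blocks of size at most $b$, and write $\mathbf x_i$ for the $i^{\text{th}}$ block of $\mathbf x$. A relation embedding $\eta$ is $(b,h)$-pooled if there are functions $\varphi_{r,i}$ with values in $(\mathbb R\cup\{+\infty\})^h$ such that*

$$\eta(r)=\Big\{\mathbf x\oplus\mathbf y\;\Big|\;\mathbf x,\mathbf y\in\mathcal X,\ \sum_i\varphi_{r,i}(\mathbf x_i,\mathbf y_i)\le \mathbf 0\Big\}.$$

*It has convex costs if every component of every $\varphi_{r,i}$ is convex as a function of real arguments. We call $\eta$ sum-pooled if $b=h=1$.*

The coordinate-wise embeddings of Charpenay & Schockaert (2026) are the sum-pooled embeddings whose costs only take the values $0$ and $+\infty$. We refer to them as *product embeddings*.

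**Example 3.2.** *The TransE condition $\|\mathbf x+\mathbf r-\mathbf y\|_p\le\theta$ is sum-pooled, with convex costs $|x_i+r_i-y_i|^p-\theta^p/n$. The same holds for any $\ell_p$-norm of non-negative convex coordinate-wise distances. This includes the functional ExpressivE and polygon scores trained by Charpenay & Schockaert (2026). RotatE (Sun et al., 2019) is $(2,1)$-pooled with convex costs.*

**Capturing Rule Bases Exactly** Faithfulness only concerns KGs that consist of one path. To exclude all spurious inferences, we use a stronger requirement.

**Definition 3.3.** *A relation embedding $\eta$ exactly captures $\mathcal P$ if it captures every rule of $\mathcal P$ and, whenever $\mathcal P\cup\mathcal G\not\models t(a,c)$, there is an entity embedding $v$ such that $(v,\eta)$ captures $\mathcal G$ but not $t(a,c)$.*

A fact is then entailed iff every embedding of $\mathcal G$ captures it. Taking $\mathcal G$ to be a path shows that exact capture implies accordant faithful capture.

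**Example 3.4.** *Charpenay & Schockaert (2026, Proposition 6.1) obtain spurious inferences from the rules $r_js_j\subseteq t$, for $j\in\{1,2,3\}$. In $\mathbb R^5$, represent $r_j$ by $x_0\le y_j$, $s_j$ by $x_j\le y_4$, and $t$ by $x_0\le y_4$. A single linear inequality has the form (1), so this embedding is sum-pooled. It captures the three rules, and the entity embeddings of Lemma C.2 show that it does so exactly.*

## 4. Convexity Limits Pooled Models

Example 3.4 shows that the known arguments do not carry over to sums, since a sum can pass information between coordinates. Nevertheless, no fixed number of sums is enough.

**Proposition 4.1.** *For all $b,h\ge1$, there are a rule base $\mathcal P$ with $2h(b+2)+1$ rules, whose common head $t$ occurs in no body, a KG $\mathcal G$, and a fact $t(a,c)$ not entailed by $\mathcal P\cup\mathcal G$, with the following property.*

*Let $\eta$ be $(b,h)$-pooled with convex costs over $\mathbb R^n$, for any $n$, and let $\eta'$ be arbitrary. If $(\eta,\eta')$ captures every rule of $\mathcal P$ and $(v,\eta)$ captures $\mathcal G$, then $(v,\eta')$ captures $t(a,c)$.*

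The proof uses duality. If $t(a,c)$ is avoided, each rule has a certificate showing that its body cannot connect $v(a)$ to $v(c)$. The sums enter these certificates only through $h$ multipliers per step. With enough rules, some linear combination of the certificates has no multipliers left, and it therefore splits into independent blocks. One block would then have to support $b+2$ linearly independent affine functions, which is one too many. The rule bodies we use are long, and we have not tried to shorten them.

**Corollary 4.2.** *For all $b,h\ge1$, there is an acyclic rule base that is not faithfully captured by any accordant $(b,h)$-pooled embedding with convex costs over $\mathbb R^n$, for any $n$.*

Both statements extend to entity vectors confined to a box or a ball. A box can be absorbed into the costs, and a ball takes two further sums.

## 5. Capturing Rule Bases with Ternary Embeddings

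We now keep the costs convex and coordinate-wise, and change only the entity space.

**Definition 5.1.** *A rule base is finite-state if $L_t$ is a regular language for every $t\in\mathcal R$.*

This class contains all acyclic rule bases, as well as recursive ones such as $\{tt\subseteq t\}$ and the left-regular rule bases of Pavlovic et al. (2025). To measure size, we use a simplified form of their rule graphs.

**Definition 5.2.** *A rule graph for $\mathcal P$ is a finite directed graph, with nodes $Q$ and $\mathcal R$-labelled edges $E$, such that:*

- *(G1) for every $s$-edge from $p$ to $q$ and every rule $\omega\subseteq s$ in $\mathcal P$, some path from $p$ to $q$ has label $\omega$;*
- *(G2) for every $t\in\mathcal R$ there is a $t$-edge from a node $p_t$ to a node $q_t\ne p_t$ such that all paths from $p_t$ to $q_t$ have their label in $L_t$.*

Every finite-state rule base has a rule graph (Lemma C.1). Our main result is the following.

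**Proposition 5.3.** *For any rule base $\mathcal P$, the following are equivalent:*

1. *$\mathcal P$ is finite-state;*
2. *some pair $(\eta,\eta')$ over a finite entity space, with arbitrary regions, faithfully captures $\mathcal P$;*
3. *for some $n$, a sum-pooled embedding with convex costs over $\{-1,0,1\}^n$ exactly captures $\mathcal P$.*

*Given a rule graph, we can take $n=2|Q|+8|E|$ in statement 3. Each cost is then an affine function that is shared by all relations and has integer coefficients of $O(n)$ bits, plus at most one term $\mathrm{ReLU}(x_i\pm y_i-1)$.*

ReshufflE compares coordinate $p$ of one entity with coordinate $q$ of the other, for each edge $(p,q)$ of the rule graph. We give every edge a few coordinates of its own, which store information about both $p$ and $q$. The comparison can then be made coordinate-wise, and we write $C_r(\mathbf x,\mathbf y)$ for the number of failed tests. This requires the stored information to be consistent. On ternary vectors, consistency can be written as a single equation $g(\mathbf x)=0$, with $g$ affine and integer-valued.

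The difficulty is that one inequality has to serve both for this equation and for the tests, while the rules must hold for *all* vectors, including inconsistent ones. We use the cost

$$\Phi_r(\mathbf x,\mathbf y)=\Lambda\big(g(\mathbf y)-g(\mathbf x)\big)+A\,g(\mathbf x)+C_r(\mathbf x,\mathbf y)\tag{2}$$

with $\Lambda\gg A\gg1$. It makes inconsistent vectors harmless. The value of $g$ cannot increase along a path. If it decreases, or stays at a negative level, then every relation holds between the endpoints. It cannot stay at a positive level. The only remaining case is that all vectors on the path are consistent.

**Example 5.4.** *If no head occurs in a body, a rule graph is obtained by joining $p_t$ to $q_t$ with a $t$-edge and with one fresh path for each rule with head $t$. The dimension is then linear in the size of $\mathcal P$. For nested acyclic rules, this step is repeated on the new edges. Starting from an $r_4$-edge, the counterexample of Charpenay & Schockaert (2026, Proposition 4.2) gives 14 nodes and 24 edges. It is thus captured exactly with 220 ternary coordinates.*

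The proof also provides an encoder. For any KG and query $t(a,?)$, a graph search yields an entity embedding that captures the KG and precisely the entailed answers. With one copy of the rule graph per query, a single entity embedding captures precisely the deductive closure of the KG.

Proposition 4.1 shows that the restriction on entity vectors cannot be dropped. The other ingredients are needed as well, even when costs may be non-convex.

**Proposition 5.5.** *Let $V\subseteq\mathbb R$ be finite and non-empty, and let $n$ be arbitrary.*

1. *If $|V|=q$, no product embedding over $V^n$ exactly captures $\{r^q\subseteq t\}$.*
2. *If $|V|=2$, no sum-pooled embedding over $V^n$ exactly captures $\{s_k\,r\,s'_k\subseteq t\mid k=0,1,2\}$.*

## 6. Beyond Ternary Vectors and Closed Path Rules

For acyclic rule bases, entity vectors need not be discrete. It is enough to normalize them, as TransE does.

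**Proposition 6.1.** *Every acyclic rule base is exactly captured by a sum-pooled embedding with real-valued convex costs over the Euclidean unit sphere. Given a rule graph, dimension $2|Q|+8|E|$ suffices.*

The same class of scoring functions thus fails on the unit ball and succeeds on its boundary.

Propositions 5.3 and 6.1 also cover bounded inference with an arbitrary rule base. Take the finitely many rules that are derivable within the depth bound, replace each head $t$ by a fresh relation $t'$, and decode with $\eta'(t)=\eta(t')$.

Charpenay & Schockaert (2026) furthermore considered rules that mix composition and intersection, such as $(r_1\circ r_2)\cap(r_3\circ r_4)\subseteq t$. More generally, we call a rule *forward* if its head is $t(X,Y)$ for distinct variables $X,Y$, its body is a conjunction of binary atoms, and every variable lies on a directed path from $X$ to $Y$ in the body. An embedding captures such a rule if every assignment of vectors from $\mathcal X$ that satisfies the body also satisfies the head.

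**Proposition 6.2.** *For every relation embedding $\xi$ over a finite entity space, there is a ternary sum-pooled embedding with convex costs that captures the same forward rules as $\xi$.*

Hence, at finite precision, cross-coordinate comparisons can always be eliminated without changing which forward rules are captured.

## 7. Related Work

Gutiérrez-Basulto & Schockaert (2018) initiated the study of rules in region-based models, using unrestricted convex regions. Later models use simpler regions, such as boxes (Abboud et al., 2020) and parallelograms (Pavlovic & Sallinger, 2023). Charpenay & Schockaert (2024) showed that products of octagons faithfully capture rule bases whose non-trivial consequences never repeat a relation. Our tests $x_i\pm y_i\le1$ are octagon constraints. Charpenay & Schockaert (2025) obtained a comparable result for MuRE with bounded coordinates. Related notions of faithfulness are studied for ontologies (Bourgaux et al., 2024; Lourenço et al., 2026).

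The closest work is that of Charpenay & Schockaert (2026). Their positive results for convex regions need either structural conditions on an acyclic rule base, or non-accordant embeddings and bounded depth. They also show that non-convex product embeddings faithfully capture every rule base, including those that are not finite-state. That construction may need infinitely many lines in a single region, and its guarantee only concerns unwanted closed path rules. Their negative results concern convex product embeddings, a special case of the models in Section 4.

Rule graphs and the ordering constraints of Lemma C.2 are due to Pavlovic et al. (2025), who also related rule graphs to regular languages. The automaton in Lemma C.1 is a standard saturated automaton (see Denis et al., 2002). We borrow two further ideas from integer programming: merging bounded integer equations into one (Mathews, 1896; Bradley, 1971), and replacing integrality by a non-convex penalty (Raghavachari, 1969).

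## 8. Conclusions

We have studied embeddings that add up convex coordinate-wise costs. Over unrestricted real vectors, they share the limitations of product embeddings, and bounded blocks of cross-coordinate comparisons do not remove them. Over ternary vectors, they exactly capture all finite-state rule bases, which is the most that finite precision allows. Unit vectors suffice for acyclic rule bases.

These results concern expressivity only. The shared weights in (2) are exponentially large, rule graphs can be exponentially larger than the rule base, and we do not show that suitable parameters can be learned. It remains open whether polynomially bounded weights suffice, whether Proposition 6.1 extends to all finite-state rule bases, and how expressive product embeddings are on the sphere.

# A. Proof of Proposition 4.1

Throughout this section, $i$ ranges over the blocks. We set

$$m=b+2,\qquad N=mh+1,\qquad K=2N-1,\qquad D=N(m^3+m^2+1),\qquad T=2DK.$$

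For $k\in\{1,\dots,K\}$, let $\omega_k=s_k\,r_1\cdots r_m\,s_k'$. The rule base $\mathcal P$ consists of the $K$ rules $\omega_k^T\subseteq t$, where $\omega_k^T$ is the $T$-fold repetition of $\omega_k$.

## A.1. Certificates

A *weighting* of a KG assigns to each entity $x$ a vector $v_i(x)$ for every block. It also assigns to each fact $\phi$ vectors $\kappa_i(\phi)\in\mathbb R^h$ with $\sum_i\kappa_i(\phi)\le\mathbf 0$. If $\eta$ is $(b,h)$-pooled and $(v,\eta)$ captures the KG, then $\kappa_i(r(x,y))=\varphi_{r,i}(v_i(x),v_i(y))$ is finite and defines a weighting.

A *certificate* for a word $\rho_1\cdots\rho_J$ consists of vectors $\lambda_1,\dots,\lambda_J\in\mathbb R^h_{\ge0}$ and affine functions $\ell_{0,i},\dots,\ell_{J,i}$ on each block, such that

$$\sigma_{j,i}(x,y):=\lambda_j\cdot\kappa_i(\rho_j(x,y))+\ell_{j,i}(y)-\ell_{j-1,i}(x)\ge0$$

for all $j$, all $i$ and all facts $\rho_j(x,y)$. Here $\ell_{j,i}(x)$ abbreviates $\ell_{j,i}(v_i(x))$. We call $\sigma_{j,i}$ the *slack*. Writing $\ell_j=\sum_i\ell_{j,i}$, every fact $\rho_j(x,y)$ satisfies

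$$0\le\sum_i\sigma_{j,i}(x,y)\le\ell_j(y)-\ell_{j-1}(x).\tag{3}$$

**Lemma A.1.** *Let $\eta$ be $(b,h)$-pooled with convex costs over $\mathbb R^n$. Let $(v,\eta)$ capture a KG that has a $\rho_j$-fact for every $j$. If $v(a)\oplus v(c)\notin\eta(\rho_1\cdots\rho_J)$, then this word has a certificate with $\ell_0(a)>\ell_J(c)$.*

*Proof.* For each $j$ and $i$, consider a probability distribution $\nu_{j,i}$ on the facts $\rho_j(x,y)$. Let $\bar{\mathbf x}_{j,i}$, $\bar{\mathbf y}_{j,i}$ and $\bar\kappa_{j,i}$ be the expectations of $v_i(x)$, $v_i(y)$ and $\kappa_i$. Put $\bar{\mathbf y}_{0,i}=v_i(a)$ and $\bar{\mathbf x}_{J+1,i}=v_i(c)$. Consider the system

$$\bar{\mathbf y}_{j,i}-\bar{\mathbf x}_{j+1,i}=\mathbf 0\quad(0\le j\le J,\text{ all }i),\qquad\sum_i\bar\kappa_{j,i}\le\mathbf 0\quad(1\le j\le J).$$

By Jensen's inequality, a solution would satisfy $\bar{\mathbf y}_{j-1}\oplus\bar{\mathbf y}_j\in\eta(\rho_j)$ for all $j$, with $\bar{\mathbf y}_0=v(a)$ and $\bar{\mathbf y}_J=v(c)$. Hence there is no solution.

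As the distributions vary, the left-hand sides form a compact convex set. This set misses the closed convex cone described by the right-hand sides. Strict separation gives linear functions $\ell_{j,i}$ and vectors $\lambda_j\ge\mathbf 0$ such that, for all distributions,

$$\sum_{j=1}^J\sum_i\lambda_j\cdot\bar\kappa_{j,i}+\sum_{j=0}^J\sum_i\ell_{j,i}(\bar{\mathbf y}_{j,i}-\bar{\mathbf x}_{j+1,i})>0.$$

This expression equals $\ell_0(a)-\ell_J(c)+\sum_{j,i}\mathbb E_{\nu_{j,i}}[\sigma_{j,i}]$. Let $\theta_{j,i}$ be the minimum of $\sigma_{j,i}$ over the $\rho_j$-facts. Choosing point masses gives $\ell_0(a)-\ell_J(c)+\sum_{j,i}\theta_{j,i}>0$. Now subtract the constant $\theta_{1,i}+\dots+\theta_{j,i}$ from $\ell_{j,i}$. All slacks become non-negative, and $\ell_0(a)>\ell_J(c)$. $\square$

## A.2. A Gadget

The *gadget* is a KG with terminals $p,p',q,q'$, entities $o_0,\dots,o_m$, and entities $e_{k,0},\dots,e_{k,m}$ for each $k$. For all $k,k'\in\{1,\dots,K\}$ and $j,l\in\{1,\dots,m\}$, it contains:

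1. the facts $s_k(p,e_{k,0})$, $r_j(e_{k,j-1},e_{k,j})$ and $s'_k(e_{k,m},p')$;
2. the facts $s_k(q,o_0)$, $r_j(o_{j-1},o_j)$ and $s'_k(o_m,q')$;
3. if $k'\ne k$, the facts $s_{k'}(q,e_{k,0})$ and $s'_{k'}(e_{k,m},q')$;
4. if $l\ne j$, the fact $r_j(o_{j-1},e_{k,l})$, together with a path from $e_{k,l}$ to $q'$ that has label $r_{j+1}\cdots r_m s'_{k'}$ and fresh interior entities.

For each $k$, there are paths with label $\omega_k$ from $p$ to $p'$ and from $q$ to $q'$. There is none from $p$ to $q'$. Indeed, the only $s_k$-fact leaving $p$ leads to $e_{k,0}$, the only $r_{l+1}$-fact leaving $e_{k,l}$ leads to $e_{k,l+1}$, and the only $s'_k$-fact leaving $e_{k,m}$ leads to $p'$. The gadget has no directed cycle.

We number the letters of $\omega_k$ from $0$ to $m+1$, so that $r_j$ has number $j$. A certificate for $\omega_k$ then has functions $\ell^k_{-1},\dots,\ell^k_{m+1}$.

**Lemma A.2.** *In a weighted gadget, there cannot be $N$ distinct indices $k$ for which $\omega_k$ has a certificate satisfying*

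$$\gamma_k:=\ell^k_{-1}(p)-\ell^k_{m+1}(q')>0\qquad\text{and}\qquad\ell^k_{m+1}(q')-\ell^k_{-1}(q)\le\gamma_k/D.$$

*Proof.* Suppose such indices exist, and let $k$ range over them. Scale the certificates so that $\gamma_k=1$. By (3), every path from $q$ to $q'$ with label $\omega_k$ has two properties:

- **(a)** the entity $x$ reached after $r_j$ satisfies $\ell^k_{m+1}(q')-1/D\le\ell^k_j(x)\le\ell^k_{m+1}(q')$;
- **(b)** its $r_j$-fact has total slack $\sum_i\sigma^k_{j,i}\le1/D$.

*Cancelling the multipliers.* The $N$ vectors $(\lambda^k_1,\dots,\lambda^k_m)\in\mathbb R^{mh}$ are linearly dependent. Choose $\mu_k\in[-1,1]$ with $\sum_k\mu_k\lambda^k_j=\mathbf 0$ for $1\le j\le m$, and with $\mu_{k^*}=1$ for some $k^*$. Write $e_l=e_{k^*,l}$ and define, for $0\le j\le m$,

$$H_{j,i}(x)=\sum_k\mu_k\big(\ell^k_{j,i}(x)-\ell^k_{j,i}(o_j)\big).$$

Since the multipliers cancel, every fact $r_j(x,y)$ satisfies

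$$H_{j,i}(y)-H_{j-1,i}(x)=\sum_k\mu_k\big(\sigma^k_{j,i}(x,y)-\sigma^k_{j,i}(o_{j-1},o_j)\big).\tag{4}$$

*Small slacks.* Let $\delta_i$ be the sum, over all $k$ and all $1\le j\le m$, of the following slacks:

- $\sigma^k_{j,i}(o_{j-1},o_j)$;
- $\sigma^k_{j,i}(o_{j-1},e_l)$, for $l\in\{1,\dots,m\}\setminus\{j\}$;
- $\sigma^k_{j,i}(e_{j-1},e_j)$, if $k\ne k^*$.

Each of these belongs to the $r_j$-fact of a path from $q$ to $q'$ with label $\omega_k$, by items 2, 4 and 3 respectively. By (b),

$$\sum_i\delta_i\le Nm(m+1)/D.\tag{5}$$

*A single block.* Fix $i$ and consider the $m\times m$ matrix with entries $H_{j,i}(e_l)$, for $1\le j,l\le m$.

For $l\ne j$, apply (4) to $r_j(o_{j-1},e_l)$. As $H_{j-1,i}(o_{j-1})=0$, we get $|H_{j,i}(e_l)|\le\delta_i$.

Next, add up (4) for the facts $r_2(e_1,e_2),\dots,r_j(e_{j-1},e_j)$. The only slacks that appear and are not counted in $\delta_i$ have coefficient $\mu_{k^*}=1$, and they are non-negative. Hence $H_{j,i}(e_j)\ge H_{1,i}(e_1)-\delta_i$.

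If $H_{1,i}(e_1)>m\delta_i$, the matrix is therefore strictly diagonally dominant, and thus non-singular. But its rows are evaluations of $m=b+2$ affine functions on a space of dimension at most $b$, so they are linearly dependent. We conclude that

$$H_{1,i}(e_1)\le m\delta_i.\tag{6}$$

*Summing over the blocks.* By (3) and (a), we have

$$\ell^{k^*}_1(e_1)\ge\ell^{k^*}_{-1}(p)=\ell^{k^*}_{m+1}(q')+1\ge\ell^{k^*}_1(o_1)+1.$$

For $k\ne k^*$, property (a) applies to both $e_1$ and $o_1$, so $|\ell^k_1(e_1)-\ell^k_1(o_1)|\le1/D$. Together with (5) and (6), this gives

$$1-\frac{N-1}{D}\le\sum_iH_{1,i}(e_1)\le\frac{Nm^2(m+1)}{D}.$$

This amounts to $D\le D-1$, a contradiction. $\square$

## A.3. The Knowledge Graph

The *mirrored gadget* is obtained by reversing every fact and exchanging $s_k$ with $s'_k$ and $r_j$ with $r_{m+1-j}$. This turns a path with label $\omega_k$ into a path with the same label in the opposite direction.

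The KG $\mathcal G$ has entities $p_0,\dots,p_T$ and $q_0,\dots,q_T$. For each *stage* $\tau\in\{1,\dots,T\}$, it contains, with fresh interior entities:

- a gadget with $(p,p',q,q')=(p_{\tau-1},p_\tau,q_{\tau-1},q_\tau)$;
- a mirrored gadget with $(p,p',q,q')=(q_\tau,q_{\tau-1},p_\tau,p_{\tau-1})$.

Put $a=p_0$ and $c=q_T$. A path with label $\omega_k$ from $p_{\tau-1}$ runs through one gadget of stage $\tau$ and ends in $p_\tau$ or $q_\tau$. Neither gadget allows it to end in $q_\tau$. Hence $\mathcal P\cup\mathcal G\not\models t(a,c)$.

Let $\eta,\eta',v$ be as in the proposition, and suppose that $(v,\eta')$ does not capture $t(a,c)$. Then $v(a)\oplus v(c)\notin\eta(\omega_k^T)$ for every $k$, so Lemma A.1 gives a certificate for each $\omega_k^T$.

Fix $k$. Let $\alpha_\tau$ and $\beta_\tau$ be the values at $p_\tau$ and $q_\tau$ of the function $\ell_{\tau(m+2)}$ in this certificate. Both sequences are non-decreasing by (3), and $\alpha_0>\beta_T$. Let $\gamma_\tau=\alpha_{\tau-1}-\beta_\tau>0$. Call stage $\tau$ *$p$-flat* for $k$ if $\alpha_\tau-\alpha_{\tau-1}\le\gamma_\tau/D$, and *$q$-flat* for $k$ if $\beta_\tau-\beta_{\tau-1}\le\gamma_\tau/D$.

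**Lemma A.3.** *For each $k$, fewer than $2D$ stages are neither $p$-flat nor $q$-flat.*

*Proof.* After shifting both sequences by a common constant, we may assume $\beta_T<0<\alpha_0$. Suppose there are $2D$ such stages, and let $u$ be the $D^{\text{th}}$ one.

For $\tau\le u$ we have $\gamma_\tau\ge-\beta_u$. Adding the increments of $\alpha$ over the first $D$ of these stages gives $\alpha_u>-\beta_u$.

For $\tau>u$ we have $\gamma_\tau\ge\alpha_u$. Adding the increments of $\beta$ over the next $D$ of these stages gives $-\beta_u>\alpha_u$, a contradiction. $\square$

Since $T=2DK$, some stage $\tau$ is $p$-flat or $q$-flat for every $k$. Since $K=2N-1$, it is $q$-flat for $N$ indices or $p$-flat for $N$ indices. For these indices, restrict the certificates to the $\tau^{\text{th}}$ factor of $\omega_k^T$, and renumber them as in Section A.2.

In the $q$-flat case, these certificates contradict Lemma A.2 on the gadget of stage $\tau$.

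In the $p$-flat case, transfer the weighting of the mirrored gadget of stage $\tau$ back to the original gadget. Define $\tilde\ell^k_{j,i}=-\ell^k_{m-j,i}$ and $\tilde\lambda^k_j=\lambda^k_{m+1-j}$. The resulting slacks are $\tilde\sigma^k_{j,i}(x,y)=\sigma^k_{m+1-j,i}(y,x)\ge0$, so these are certificates for $\omega_k$. They satisfy

$$\tilde\ell^k_{-1}(p)-\tilde\ell^k_{m+1}(q')=\alpha_{\tau-1}-\beta_\tau,\qquad\tilde\ell^k_{m+1}(q')-\tilde\ell^k_{-1}(q)=\alpha_\tau-\alpha_{\tau-1}.$$

This again contradicts Lemma A.2, which proves Proposition 4.1.

# B. Proof of Corollary 4.2

The KG $\mathcal G$ of Section A.3 has no directed cycle, no fact entering $a$, and no fact leaving $c$. We can thus list its entities as $a=n_0,n_1,\dots,n_M=c$ so that every fact $r(n_i,n_j)$ has $i<j$. Introduce fresh relations $w_1,\dots,w_M$ and define the acyclic rule base

$$\mathcal P'=\mathcal P\cup\{w_{i+1}\cdots w_j\subseteq r\mid r(n_i,n_j)\in\mathcal G\}.$$

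The facts $w_i(n_{i-1},n_i)$, together with the facts entailed by $\mathcal P\cup\mathcal G$, form a set that is closed under $\mathcal P'$ and omits $t(a,c)$. Hence $\mathcal P'$ does not entail $w_1\cdots w_M\subseteq t$.

Let $\eta$ be $(b,h)$-pooled with convex costs over $\mathbb R^n$, and suppose it captures the rules of $\mathcal P'$. Take any $\mathbf x_0,\dots,\mathbf x_M$ with $\mathbf x_{i-1}\oplus\mathbf x_i\in\eta(w_i)$ for all $i$, and put $v(n_i)=\mathbf x_i$. Because of the new rules, $(v,\eta)$ captures $\mathcal G$. Proposition 4.1 gives $\mathbf x_0\oplus\mathbf x_M\in\eta(t)$. Thus $\eta$ captures $w_1\cdots w_M\subseteq t$, and it is not faithful.

# C. Proof of Proposition 5.3

Statement 3 implies statement 2, because exact capture implies faithful capture.

If statement 2 holds, then $\eta(\omega)$ takes finitely many values, and $\eta(\omega r)$ is determined by $\eta(\omega)$ and $r$. So $L_t=\{\omega\mid\eta(\omega)\subseteq\eta'(t)\}$ is accepted by a finite automaton, which gives statement 1.

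It remains to derive statement 3 from statement 1.

## C.1. Rule Graphs

**Lemma C.1.** *Every finite-state rule base has a rule graph.*

*Proof.* For a language $F$ and a word $u$, let $u^{-1}F=\{w\mid uw\in F\}$. Fix $t$. The nodes are the finitely many languages $u^{-1}L_t$, including $p_t=L_t$, and one further node $q_t$. There is an $r$-edge from $F$ to $F'$ if $F'\subseteq r^{-1}F$, and from $F$ to $q_t$ if $r\in F$. By induction on its length, a non-empty word labels a path from $F$ to $q_t$ iff it belongs to $F$. This gives (G2) for $t$.

Let $\omega\subseteq s$ be a rule. Every node $F\neq q_t$ satisfies $s^{-1}F\subseteq\omega^{-1}F$, because $L_t$ is closed under replacing $s$ by $\omega$. If there is an $s$-edge from $F$ to $q_t$, we thus have $\omega\in F$. If there is an $s$-edge from $F$ to $F'\neq q_t$, we have $F'\subseteq\omega^{-1}F$. In both cases, a path with label $\omega$ is obtained by passing through $u^{-1}F$ for the proper prefixes $u$ of $\omega$. This gives (G1). Finally, take the disjoint union over all $t$. $\square$

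Any labelled graph $(Q,E)$ and set $Z\subseteq\{0,1\}^Q$ define a relation embedding $\zeta$ over $Z$:

$$\zeta(r)=\{\mathbf z\oplus\mathbf z'\mid \mathbf z,\mathbf z'\in Z,\ z_p\le z'_q\text{ for every }r\text{-edge from }p\text{ to }q\}.$$

**Lemma C.2.** *If $(Q,E)$ is a rule graph for $\mathcal P$ and $Z=\{0,1\}^Q$, then $\zeta$ exactly captures $\mathcal P$.*

*Proof.* Each rule is captured, by chaining inequalities along the paths provided by (G1).

Given $\mathcal G$, $a$ and $t$, set $v(e)_q=1$ iff some word, possibly empty, labels both a path from $a$ to $e$ in $\mathcal G$ and a path from $p_t$ to $q$ in the rule graph. Extending both paths by one step shows that $(v,\zeta)$ captures $\mathcal G$. Moreover, $v(a)_{p_t}=1$.

If $t(a,c)$ is captured, then $v(c)_{q_t}=1$. By (G2), some path from $a$ to $c$ then has its label in $L_t$, so $t(a,c)$ is entailed. $\square$

## C.2. Ternary Codes

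Let $(Q,E)$ be any labelled graph. Let $Z\subseteq\{0,1\}^Q$ be defined by a possibly empty system of linear equations with integer coefficients.

For each node $p$, we use a *primary* coordinate $z_p$ and a *dependent* coordinate with intended value $1-z_p$. For each edge $\epsilon$ from $p$ to $q$, we use a primary coordinate $c_\epsilon$ and seven dependent coordinates. Writing $d_\epsilon=c_\epsilon-z_p+z_q$, their intended values are

$$1-c_\epsilon,\quad d_\epsilon,\quad d_\epsilon,\quad d_\epsilon,\quad 1-d_\epsilon,\quad u_\epsilon=z_p+z_q+c_\epsilon-1,\quad w_\epsilon=z_p+z_q-c_\epsilon-1.$$

This gives $n=2|Q|+8|E|$ coordinates. (The repetitions of $d_\epsilon$ are only needed for Proposition 6.1.) A vector in $\{-1,0,1\}^n$ is a *code* if all its dependent coordinates have their intended values and its coordinates $z_p$ satisfy the equations of $Z$.

**Lemma C.3.** *The map $\mathbf x\mapsto\mathbf z(\mathbf x)=(z_p)_{p\in Q}$ is a bijection from the codes to $Z$. Every code has squared Euclidean norm $n/2$.*

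*Proof.* If $s$ and $1-s$ are both ternary, then $s\in\{0,1\}$. In a code, $z_p$, $c_\epsilon$ and $d_\epsilon$ are therefore bits. Since $u_\epsilon$ and $w_\epsilon$ are ternary, the only possibilities are:

| $(z_p,z_q)$ | $c_\epsilon$ | $d_\epsilon$ | $u_\epsilon$ | $w_\epsilon$ | $c_\epsilon$ is forced by |
|---|---|---|---|---|---|
| $(0,0)$ | 0 | 0 | −1 | −1 | $w_\epsilon\ge-1$ |
| $(0,1)$ | 0 | 1 | 0 | 0 | $d_\epsilon\le1$ |
| $(1,0)$ | 1 | 0 | 1 | −1 | $d_\epsilon\ge0$ |
| $(1,1)$ | 0 | 0 | 1 | 1 | $u_\epsilon\le1$ |

Conversely, the table extends every element of $Z$ to a code. Each node contributes 1 to the squared norm, and each edge contributes 4. $\square$

Let $E_r$ be the set of $r$-edges. Writing $u_\epsilon(\mathbf x)$, $w_\epsilon(\mathbf x)$ and $c_\epsilon(\mathbf x)$ for the corresponding *coordinates* of $\mathbf x$, define

$$C_r(\mathbf x,\mathbf y)=\sum_{\epsilon\in E_r}\Big[\mathrm{ReLU}\big(u_\epsilon(\mathbf x)-u_\epsilon(\mathbf y)-1\big)+\mathrm{ReLU}\big(w_\epsilon(\mathbf x)-w_\epsilon(\mathbf y)-1\big)+\mathrm{ReLU}\big(c_\epsilon(\mathbf x)+c_\epsilon(\mathbf y)-1\big)\Big].$$

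On ternary vectors, $C_r$ is an integer between $0$ and $3|E|$.

**Lemma C.4.** *For codes $\mathbf x,\mathbf y$, we have $C_r(\mathbf x,\mathbf y)=0$ iff $\mathbf z(\mathbf x)\oplus\mathbf z(\mathbf y)\in\zeta(r)$.*

*Proof.* Fix an $r$-edge from $p$ to $q$, and describe $\mathbf x$ and $\mathbf y$ by their bits $z_pz_q$. By the table, the first term is positive precisely for the pairs $(10,00)$ and $(11,00)$. The second is positive precisely for $(11,00)$ and $(11,10)$, and the third precisely for $(10,10)$. Together, these are the four cases with $z_p(\mathbf x)=1$ and $z_q(\mathbf y)=0$. $\square$

## C.3. The Cost Function

Write the equations that define codes as $g_1(\mathbf x)=\dots=g_J(\mathbf x)=0$, where each $g_j$ is affine with integer coefficients. Let $B\ge 2$ be an integer that exceeds every $|g_j|$ on $\{-1,0,1\}^n$, and put

$$g=\sum_{j=1}^JB^{j-1}g_j,\qquad A=3|E|+1,\qquad\Lambda=AB^J.$$

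On ternary vectors, $g$ is an integer with $|g|\le B^J-1$. It vanishes precisely on the codes: if $j$ is minimal with $g_j(\mathbf x)\ne0$, then $g(\mathbf x)$ is not divisible by $B^j$.

Define $\Phi_r$ by (2), and let $\eta(r)$ consist of the pairs of ternary vectors with $\Phi_r\le0$. As $g$ is affine and each term of $C_r$ involves one coordinate, $\eta$ is sum-pooled with convex costs.

**Lemma C.5.** *For ternary $\mathbf x,\mathbf y$, we have $\mathbf x\oplus\mathbf y\in\eta(r)$ iff one of the following holds:*

1. *$g(\mathbf y)<g(\mathbf x)$;*
2. *$g(\mathbf y)=g(\mathbf x)<0$;*
3. *$\mathbf x$ and $\mathbf y$ are codes and $\mathbf z(\mathbf x)\oplus\mathbf z(\mathbf y)\in\zeta(r)$.*

*Proof.* If $g(\mathbf y)<g(\mathbf x)$, then $\Phi_r\le-\Lambda+A(B^J-1)+A-1=-1$.

If $g(\mathbf y)>g(\mathbf x)$, then $\Phi_r\ge\Lambda-A(B^J-1)>0$.

If both values equal $\gamma$, then $\Phi_r=A\gamma+C_r$ with $0\le C_r<A$. This is negative for $\gamma<0$ and positive for $\gamma>0$. For $\gamma=0$, apply Lemma C.4. $\square$

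**Lemma C.6.** *The embeddings $\eta$ and $\zeta$ capture the same forward rules.*

*Proof.* On codes, $\eta$ agrees with $\zeta$. So any assignment that violates a rule under $\zeta$ gives one that violates it under $\eta$.

Conversely, suppose $\zeta$ captures a forward rule with head $t(X,Y)$. Assign ternary vectors to the variables so that the body holds under $\eta$, with $\mathbf x$ for $X$ and $\mathbf y$ for $Y$. By Lemma C.5, $g$ does not increase along any atom of the body, so $g(\mathbf y)\le g(\mathbf x)$. If the inequality is strict, the head holds by case 1.

Otherwise, since every variable lies on a path from $X$ to $Y$, all variables have the same value $\gamma$ of $g$. As the body is non-empty, $\gamma\le0$. If $\gamma<0$, the head holds by case 2. If $\gamma=0$, all vectors are codes and their images under $\mathbf z$ satisfy the body under $\zeta$. The head then holds by case 3. $\square$

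Now let $(Q,E)$ be a rule graph for $\mathcal P$ and $Z=\{0,1\}^Q$. Closed path rules are forward, so $\eta$ captures the rules of $\mathcal P$ by Lemmas C.2 and C.6. Replacing the bit vectors of Lemma C.2 by their codes does not change which facts are captured. Hence $\eta$ exactly captures $\mathcal P$.

In this case $J\le n$ and $|g_j|\le5$ on ternary vectors, so we can take $B=6$. The costs then have the form stated in the proposition.

# D. Proof of Proposition 5.5

**Part 1.** Take entities $e_0,\dots,e_q,f_0,\dots,f_q$. The KG contains $r(e_l,e_{l+1})$ and $r(f_l,f_{l+1})$ for $l<q$, and $r(e_l,f_j)$ for all $l,j$ with $j\ne l+1$. A path from $e_0$ to $f_q$ that uses $r(e_l,f_j)$ has length $l+1+q-j\ne q$. So $t(e_0,f_q)$ is not entailed.

Let $(v,\eta)$ capture this KG, with $\eta$ a product embedding over $V^n$. In each coordinate $i$, there are $j<l$ with $v_i(e_j)=v_i(e_l)$. Since $r(e_l,f_{j+1})$ is a fact, all consecutive pairs in the sequence

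$$v_i(e_0),\dots,v_i(e_j),v_i(f_{j+1}),\dots,v_i(f_q)$$

have cost $0$ for $r$ in coordinate $i$. Each of these sequences has $q$ steps. Combining them across the coordinates gives $v(e_0)\oplus v(f_q)\in\eta(r^q)$. If $\eta$ captures the rule, then $(v,\eta)$ captures $t(e_0,f_q)$.

**Part 2.** With indices modulo 3, take the facts $r(e_k,e_{k+1})$, $s_k(a,e_{k+1})$ and $s'_k(e_k,c)$. No fact $r(e_{k+1},e_k)$ is present, so $t(a,c)$ is not entailed.

Let $(v,\eta)$ capture this KG, with $\eta$ sum-pooled over $V^n$. In each coordinate, two of $e_0,e_1,e_2$ have the same value. The three pairs $(v_i(e_k),v_i(e_{k+1}))$ therefore form the same multiset as their reversals. So the costs of the three facts $r(e_{k+1},e_k)$ have the same total as the costs of the three facts $r(e_k,e_{k+1})$, which is at most $0$. Hence some $r(e_{k+1},e_k)$ is captured. If $\eta$ captures $s_k\,r\,s'_k\subseteq t$, then $(v,\eta)$ captures $t(a,c)$.

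# E. Proof of Proposition 6.1

Let $\Phi_r$ be the costs that Section C constructs from a rule graph for $\mathcal P$, now viewed as convex functions on $\mathbb R^{2n}$. We work on the sphere $\mathcal X=\{\mathbf x\mid\|\mathbf x\|_2^2=n/2\}$, which contains all codes by Lemma C.3. Rescaling then gives the unit sphere.

Define the convex functions

$$\psi(s)=\max(|s|,\,2s^2-1),\qquad\pi(\mathbf x)=\sum_i\psi(x_i)-n/2.$$

On $\mathcal X$, we have $\pi(\mathbf x)=\sum_i(\psi(x_i)-x_i^2)$. The quantity $\psi(s)-s^2$ vanishes on $\{-1,0,1\}$. It is at least $|s|(1-|s|)$ for $|s|\le1$, and at least $|s|-1$ otherwise. So $\pi$ vanishes on codes. Moreover, if $\hat{\mathbf x}$ denotes a fixed nearest ternary vector to $\mathbf x\in\mathcal X$, then $\|\mathbf x-\hat{\mathbf x}\|_1\le2\pi(\mathbf x)$.

The functions $\Phi_r$ are Lipschitz. Hence there is a constant $S>0$ such that, for all $r$ and all $\mathbf x,\mathbf y\in\mathcal X$,

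$$|\Phi_r(\mathbf x,\mathbf y)-\Phi_r(\hat{\mathbf x},\hat{\mathbf y})|\le S\big(\pi(\mathbf x)+\pi(\mathbf y)\big).\tag{7}$$

Let $U$ bound all $|\Phi_r|$ on ternary vectors. Since $\mathcal P$ is acyclic, we can choose constants $M_r>S$ such that

$$M_r-S\ge4(U+1)(M_t+S)\tag{8}$$

whenever $r$ occurs in the body of a rule with head $t$. Let $\tilde\eta(r)$ consist of the pairs from $\mathcal X$ that satisfy

$$\Phi_r(\mathbf x,\mathbf y)+M_r\big(\pi(\mathbf x)+\pi(\mathbf y)\big)\le\tfrac12.$$

This embedding is sum-pooled with real-valued convex costs. On codes it agrees with $\eta$, because $\Phi_r$ is an integer there. The entity embeddings of Section C therefore still avoid every fact that is not entailed. It remains to show that $\tilde\eta$ captures the rules.

If $\mathbf x\oplus\mathbf y\in\tilde\eta(r)$, then (7) gives

$$\Phi_r(\hat{\mathbf x},\hat{\mathbf y})+(M_r-S)\big(\pi(\mathbf x)+\pi(\mathbf y)\big)\le\tfrac12.$$

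The first term is an integer that is at least $-U$, and the second is non-negative. It follows that

$$\hat{\mathbf x}\oplus\hat{\mathbf y}\in\eta(r)\qquad\text{and}\qquad\pi(\mathbf x)+\pi(\mathbf y)\le\frac{U+1}{M_r-S}.\tag{9}$$

Let $r_1\cdots r_k\subseteq t$ be a rule of $\mathcal P$, and suppose $\mathbf x_{j-1}\oplus\mathbf x_j\in\tilde\eta(r_j)$ for all $j$. By (9), the rounded vectors satisfy the body under $\eta$. Since $\eta$ captures the rule on all of $\{-1,0,1\}^n$, we have $\Phi_t(\hat{\mathbf x}_0,\hat{\mathbf x}_k)\le0$. By (8) and (9), both $\pi(\mathbf x_0)$ and $\pi(\mathbf x_k)$ are at most $1/(4(M_t+S))$. Using (7) once more, we obtain

$$\Phi_t(\mathbf x_0,\mathbf x_k)+M_t\big(\pi(\mathbf x_0)+\pi(\mathbf x_k)\big)\le(M_t+S)\big(\pi(\mathbf x_0)+\pi(\mathbf x_k)\big)\le\tfrac12.$$

Thus $\mathbf x_0\oplus\mathbf x_k\in\tilde\eta(t)$.

# F. Proof of Proposition 6.2

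Let $\mathcal X$ be the finite entity space of $\xi$. Take nodes $x$ and $\bar x$ for each $x\in\mathcal X$, and an $r$-edge from $x$ to $\bar y$ whenever $x\oplus y\notin\xi(r)$. Define $Z$ by the equations $\sum_xz_x=1$ and $z_x+z_{\bar x}=1$.

Each element of $Z$ corresponds to the unique $x\in\mathcal X$ with $z_x=1$, and this correspondence is a bijection. The constraint $z_x\le z'_{\bar y}$ excludes the pair $(x,y)$ and no other. Hence $\zeta$ is a copy of $\xi$, and the result follows from Lemma C.6.
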